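# Pricing the Cross-Section without Learning the Stochastic Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimated stochastic discount factor (SDF) portfolio is commonly judged by the alphas it leaves on many test assets. We ask how small the largest alpha can be made when the SDF has no structure. From $T$ observations on $N$ assets with bounded kurtosis and a bounded maximum Sharpe ratio, we construct one portfolio against which every true alpha is $O(\sqrt{\log(NT)/T})$. The SDF may be dense, the covariance matrix may be singular, and $N$ may far exceed $T$. The rate is minimax optimal when $N$ grows at least as a power of $T$. Standard estimators miss it. Worst-case alphas of order at least $T^{-1/3}$ are left by MAXSER with any penalty, by every post-selection plug-in portfolio, and by every function of the sample mean and sample covariance matrix.

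**JEL classification:** C55, C58, G11, G12

**Keywords:** Stochastic discount factor; Alphas; High dimensions; Minimax rates; Maximum Sharpe ratio regression

## 1 Introduction

A portfolio is mean-variance efficient exactly when no asset has an alpha against it. Estimated SDF portfolios are therefore evaluated by their alphas as well as their Sharpe ratios. Chen et al. (2024) screen 194 portfolios with the MAXSER regression of Ao et al. (2019), prune the selection by testing, and compute plug-in weights. Out of sample, only 5 of 188 anomalies have significant alphas against the resulting portfolio, called MAXSER-S. Their theory concerns the loadings and assumes that few are nonzero. This leaves a question: does one need to learn the SDF in order to price the cross-section?

The question is difficult for two reasons. First, an $\ell_1$ penalty bounds pricing errors only in sample. Without sparsity, the usual transfer to the population costs $\|\mathbf w\|_1\sqrt{\log N/T}$, and balancing this against the penalty gives the rate $(\log N/T)^{1/4}$. Second, small SDF pricing errors do not imply small alphas. A traded factor must also price itself, and a shrunken portfolio can fail to do so by a fixed amount.

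We show that the answer is nevertheless no. Theorem 1 gives a portfolio whose largest alpha is $O(\sqrt{\log(NT)/T})$, with no sparsity, factor structure, eigenvalue condition or normality. Theorem 2 gives the matching lower bound. The main step is geometric: a bounded extrapolation from a path of $\ell_1$-constrained portfolios reaches one that prices itself exactly.

Theorems 3 and 4 show that the usual estimators are polynomially slower. In particular, although alphas depend only on the first two moments of returns, the first two sample moments do not suffice to attain the optimal rate.

This paper relates first to work on high-dimensional SDFs. Chen et al. (2024, 2026), Uematsu and Tanaka (2026) and Feng et al. (2026) establish screening or selection results for SDFs spanned by few factors. Kozak et al. (2020) use shrinkage, and Korsaye et al. (2021) develop the duality between portfolio penalties and bounds on pricing errors. For dense SDFs, Didisheim et al. (2024) and Da et al. (2024) show that estimation error keeps feasible Sharpe ratios away from the maximum. We find that it imposes no comparable floor on the largest alpha. To our knowledge, the minimax rate for this criterion has not been studied.

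The paper also relates to multiaccuracy (Hébert-Johnson et al., 2018), which requires a residual to be nearly uncorrelated with each of many test functions. Gopalan et al. (2023) observe that population $\ell_1$-regularized least squares has this property. Pricing oneself corresponds to self-orthogonality, which Noarov and Roth (2026b) enforce together with multiaccuracy for online forecasts. Okoroafor et al. (2025) and Noarov and Roth (2026a) obtain near-optimal sample sizes for related batch problems. The predictors in these three papers may be nonlinear in the test functions. Our response is the constant one, so nonlinear prediction is trivial, and the whole difficulty is that the predictor must be a portfolio.

Several of our tools are standard. They are exponentiated gradient (Kivinen and Warmuth, 1997), iterate averaging (Nemirovski et al., 2009), truncation in the manner of Catoni (2012), and the median of means (see Lugosi and Mendelson, 2019).

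Section 2 constructs the portfolio, Section 3 treats benchmark estimators, Section 4 interprets the results, and Section 5 concludes. Appendix A contains the proofs.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for the Euclidean, $\ell_1$ and maximum norms. For a matrix, $\|\cdot\|$ is the spectral norm. Throughout, $N\ge2$ and $T\ge8$.

## 2 Methodology and theory

### 2.1 Pricing errors and alphas

Let $\mathbf R=(R_j)\in\mathbb R^N$ be a vector of excess returns with mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma$. Put $\mathbf G=E(\mathbf R\mathbf R^\top)$ and $\|\mathbf w\|_G^2=\mathbf w^\top\mathbf G\mathbf w$.

**Assumption 1** *The observations $\mathbf R_1,\dots,\mathbf R_T$ are i.i.d. copies of $\mathbf R$, and $\max_jE(R_j^2)\le1$.*

**Assumption 2** *For all $c$ and $\mathbf w$, $E(c+\mathbf w^\top\mathbf R)^4\le\kappa\,\{E(c+\mathbf w^\top\mathbf R)^2\}^2$.*

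**Assumption 3** *For all $\mathbf w$, $(\mathbf w^\top\boldsymbol\mu)^2\le\theta\,\mathbf w^\top\boldsymbol\Sigma\mathbf w$.*

Let $\mathcal P(\kappa,\theta)$ be the class of such distributions. The bound in Assumption 1 fixes the units. Assumption 2 bounds kurtosis. It forces $\kappa\ge1$, and holds with $\kappa=3$ for every normal distribution. Assumption 3 bounds the squared Sharpe ratio.

The intercepts from the population regressions of the assets on the portfolio return $\mathbf w^\top\mathbf R$ are

$$
\boldsymbol\alpha(\mathbf w)=\boldsymbol\mu-\frac{\mathbf w^\top\boldsymbol\mu}{\mathbf w^\top\boldsymbol\Sigma\mathbf w}\,\boldsymbol\Sigma\mathbf w. \tag{2.1}
$$

Our criterion is $\|\boldsymbol\alpha(\widehat{\mathbf w})\|_{\max}$, evaluated at the true moments. For the candidate SDF $1-\mathbf w^\top\mathbf R$, define

$$
\mathbf e(\mathbf w)=E\{\mathbf R(1-\mathbf w^\top\mathbf R)\}=\boldsymbol\mu-\mathbf G\mathbf w,\qquad a(\mathbf w)=\|\mathbf e(\mathbf w)\|_{\max},\qquad h(\mathbf w)=\mathbf w^\top\mathbf e(\mathbf w).
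$$

Thus $a$ is the largest pricing error on the assets, and $h$ is the pricing error on the portfolio itself. After optimal rescaling of $\mathbf w$, the pricing errors are

$$
\mathbf d(\mathbf w)=\boldsymbol\mu-\frac{\mathbf w^\top\boldsymbol\mu}{\mathbf w^\top\mathbf G\mathbf w}\,\mathbf G\mathbf w. \tag{2.2}
$$

Write $SR(\mathbf w)$ for the Sharpe ratio. If $\|\mathbf w\|_G=0$, set $\boldsymbol\alpha=\mathbf d=\boldsymbol\mu$ and $SR=0$.

**Lemma 1** *Under Assumptions 1 and 3, $\boldsymbol\alpha(\mathbf w)=\{1+SR^2(\mathbf w)\}\,\mathbf d(\mathbf w)$ and $\|\mathbf d(\mathbf w)\|_{\max}\le1$. If $\|\mathbf w\|_G>0$, then*

$$
\|\mathbf d(\mathbf w)\|_{\max}\le a(\mathbf w)+|h(\mathbf w)|/\|\mathbf w\|_G .
$$

Proof: See Appendix A.1.

The second term cannot be dropped. Up to units, take $\boldsymbol\Sigma=\mathbf I$, one asset with mean $1$, and $\lambda^{-2}$ assets with mean $2\lambda$. The population MAXSER path contains a portfolio proportional to $(1-\lambda,\lambda,\dots,\lambda)$ whose pricing errors are all at most $\lambda$. Yet by (2.1), the alpha of the first asset tends to $-1/2$ as $\lambda\to0$.

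### 2.2 A one-pass version of MAXSER

Without base factors, MAXSER solves

$$
\widetilde{\mathbf w}_\lambda=\operatorname*{argmin}_{\mathbf w}\ \frac1T\sum_{t=1}^T(1-\mathbf w^\top\mathbf R_t)^2+\lambda\|\mathbf w\|_1. \tag{2.3}
$$

We keep this loss but use each observation once. Fix $\delta\in(0,1)$ and set

$$
n=\lfloor T/2\rfloor,\qquad \ell=\log(NT/\delta),\qquad \eta=\sqrt{\ell/n},\qquad \mathcal L=\{2^i:i\in\mathbb Z\}\cap[1/T,T].
$$

Let $\mathbf X_t=(\mathbf R_t^\top,-\mathbf R_t^\top)^\top$ and $\psi(x)=\max\{-1,\min(x,1)\}$. For a gross exposure $L\in\mathcal L$, start from the uniform probability vector $\mathbf p_1\in\mathbb R^{2N}$. For $t\le n$, compute

$$
w_{t,j}=L(p_{t,j}-p_{t,N+j}),\qquad y_{t,i}=\psi\big(\eta X_{t,i}(1-\mathbf w_t^\top\mathbf R_t)\big),\qquad p_{t+1,i}=\frac{p_{t,i}\exp(y_{t,i})}{\sum_{i'}p_{t,i'}\exp(y_{t,i'})}. \tag{2.4}
$$

Put $\overline{\mathbf w}_L=n^{-1}\sum_{t\le n}\mathbf w_t$, so that $\|\overline{\mathbf w}_L\|_1\le L$. For the analysis, define $\varepsilon=14\kappa\eta$.

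**Proposition 1** *Under Assumptions 1 and 2, with probability at least $1-\delta/2$,*

$$
h(\overline{\mathbf w}_L)\ge L\{a(\overline{\mathbf w}_L)-\varepsilon\}\qquad\text{for all }L\in\mathcal L\text{ with }L\le1/\varepsilon. \tag{2.5}
$$

Proof: See Appendix A.2.

With $\varepsilon=0$, (2.5) is the first-order condition for the population problem with gross exposure at most $L$. Since $h\le1/4$, it gives pricing errors $O(\varepsilon)$ when $L$ is near $1/\varepsilon$.

### 2.3 Self-pricing by extrapolation

Inequality (2.5) also shows that $h$ is positive whenever $a>\varepsilon$. To find a zero of $h$, we leave the path.

**Proposition 2** *Suppose that Assumption 1 and (2.5) hold, and that $\|\boldsymbol\mu\|_{\max}\ge4000\varepsilon$. Then there are $L_1,\dots,L_4\in\mathcal L\cap(0,1/\varepsilon]$ and $c_1,\dots,c_4\in[-3,3]$ such that $\mathbf w^\circ=\sum_ic_i\overline{\mathbf w}_{L_i}$ satisfies*

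$$
h(\mathbf w^\circ)=0\qquad\text{and}\qquad a(\mathbf w^\circ)\le3440\,\varepsilon .
$$

Proof: See Appendix A.3.

The proof takes three points of the path whose pricing errors decrease geometrically. Either $h$ changes substantially between them, or it has substantial curvature along a line joining two of them. In both cases a bounded extrapolation reaches $h=0$. We use the withheld observations to choose among the possible combinations.

**Algorithm**

| | |
|---|---|
| Input: | $\mathbf R_1,\dots,\mathbf R_T$ and $\delta$ |
| Output: | $\widehat{\mathbf w}$ |
| Step I. | Compute $\overline{\mathbf w}_L$ for $L\in\mathcal L$ from the first $n$ observations. |
| Step II. | Form the set $\mathcal W$ of portfolios $\sum_{i=1}^4c_i\overline{\mathbf w}_{L_i}$, where $L_i\in\mathcal L$ and each $c_i\in[-3,3]$ is a multiple of $1/T$. |
| Step III. | From the next $n$ observations form $B=\lceil104\ell\rceil$ blocks of size $\lfloor n/B\rfloor$. For $\mathbf w\in\mathcal W$, estimate $\mu_j$, $(\mathbf G\mathbf w)_j$, $\mathbf w^\top\boldsymbol\mu$ and $\mathbf w^\top\mathbf G\mathbf w$ by medians of block averages. Substitute these in (2.2) to get $\widehat{\mathbf d}(\mathbf w)$. |
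| Step IV. | Return a minimizer of $\max_j\lvert\widehat d_j(\mathbf w)\rvert$ over $\mathcal W$. |

A fraction with zero denominator is set to zero, and we return $\mathbf 0$ if $B>n$. The algorithm runs in polynomial time and uses neither $\kappa$ nor $\theta$.

### 2.4 The minimax rate of the largest alpha

**Theorem 1** *There is an absolute constant $C$ such that, under Assumptions 1–3, with probability at least $1-\delta$,*

$$
\|\boldsymbol\alpha(\widehat{\mathbf w})\|_{\max}\le C\kappa(1+\theta)\sqrt{\frac{\log(NT/\delta)}{T}} .
$$

Proof: See Appendix A.4.

**Theorem 2** *Let $N\ge16$ and $\log N\le T$. For every estimator $\check{\mathbf w}$, there is a normal distribution in $\mathcal P(3,1)$, with $\boldsymbol\Sigma=\mathbf I/4$ and a single nonzero SDF loading, under which*

$$
P\Big(\|\boldsymbol\alpha(\check{\mathbf w})\|_{\max}\ge\tfrac16\sqrt{\log N/T}\Big)\ge\tfrac12 .
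$$

Proof: See Appendix A.5.

For fixed $\kappa\ge3$, $\theta\ge1$ and $\gamma>0$, the minimax rate is therefore $\sqrt{\log N/T}$ whenever $T^\gamma\le N\le e^T$. At the level of rates, an arbitrary SDF with an unknown covariance matrix is no harder than a single unknown factor with a known covariance matrix.

## 3 Benchmark estimators

In this section $N=\lfloor T^{2/3}\rfloor+1$ and $T\to\infty$. Theorem 1 gives alphas of order $\sqrt{\log T/T}$ in all the economies below. Let $\widehat{\boldsymbol\mu}$ and $\widehat{\boldsymbol\Sigma}$ be the sample mean and covariance matrix, the latter with divisor $T$.

### 3.1 Selection followed by plug-in weights

A *post-selection plug-in portfolio* chooses a set $S$ of assets in any way, and then holds a multiple of $\widehat{\boldsymbol\Sigma}_S^{-1}\widehat{\boldsymbol\mu}_S$ on $S$. MAXSER-S has this form, as does the post-screening least squares portfolio of Uematsu and Tanaka (2026).

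**Theorem 3** *There is a sequence of normal distributions in $\mathcal P(3,2)$, with independent assets, under which*

$$
P\Big(\|\boldsymbol\alpha(\check{\mathbf w})\|_{\max}\ge T^{-1/3}/20\ \text{ for every post-selection plug-in portfolio }\check{\mathbf w}\Big)\to1 .
$$

Proof: See Appendix A.6.

The economy has one strong asset and many weak ones. Omitting a weak asset leaves its mean, of order $N^{-1/2}$, as an alpha. Including all of them incurs the familiar $N/T$ cost of estimation (Kan and Zhou, 2007), which appears as an alpha on the strong asset.

### 3.2 Estimators based on sample moments

**Theorem 4** *(a) For every sequence of estimators $\check{\mathbf w}$ that depend on the data only through $(\widehat{\boldsymbol\mu},\widehat{\boldsymbol\Sigma})$,*

$$
\liminf_{T\to\infty}\ \sup_{P\in\mathcal P(5,2)}P\Big(\|\boldsymbol\alpha(\check{\mathbf w})\|_{\max}\ge T^{-1/3}/20\Big)\ge\tfrac12 .
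$$

*(b) For the MAXSER path (2.3),*

$$
\sup_{P\in\mathcal P(5,2)}P\Big(\inf_{\lambda\ge0}\|\boldsymbol\alpha(\widetilde{\mathbf w}_\lambda)\|_{\max}\ge T^{-1/3}/20\Big)\to1 .
$$

Proof: See Appendix A.7.

Part (a) covers any shrinkage, thresholding or bias correction computed from the two sample moments. This includes the estimator of Kozak et al. (2020) with preset penalties. Part (b) covers any way of tuning (2.3), including cross-validation.

The economies in the proof have light tails. One asset's return moves with the volatility of the others, so the sampling errors in means and covariances are correlated. This correlation can mask a true covariance between that asset and the optimal portfolio of the others. The sample moments then do not reveal whether the hedge should be long or short.

## 4 Interpreting small alphas

Small alphas imply efficiency when the SDF has moderate gross exposure. If $\boldsymbol\Sigma\mathbf b=\boldsymbol\mu$, then $\mathbf b^\top\boldsymbol\mu$ is the maximum squared Sharpe ratio. Multiplying (2.1) by $\mathbf b^\top$ gives

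$$
\mathbf b^\top\boldsymbol\mu-SR^2(\widehat{\mathbf w})=\mathbf b^\top\boldsymbol\alpha(\widehat{\mathbf w})\le\|\mathbf b\|_1\,\|\boldsymbol\alpha(\widehat{\mathbf w})\|_{\max}.
$$

Suppose $\mathbf b$ has $s$ nonzero entries, and the covariance matrix of those assets has smallest eigenvalue at least $c>0$. Then $\|\mathbf b\|_1\le\sqrt{s\theta/c}$. For fixed $\kappa$, $\theta$ and $c$, our portfolio therefore approaches the maximum squared Sharpe ratio when $s\log(NT)=o(T)$.

However, Theorem 1 holds equally in dense economies where no estimator approaches that maximum. When $N$ is at least a power of $T$, its bound has the order of the largest sampling error among $N$ uncorrelated alpha estimates from $T$ periods. Alphas of this order against a learned portfolio are thus attainable in every economy in the class. On their own, they do not establish that the SDF is sparse or that it has been recovered.

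## 5 Conclusions

The cross-section can be priced at the optimal rate by one estimated portfolio, even when the SDF cannot be learned. This is achieved by making the portfolio price itself, and it requires information beyond the sample mean and covariance matrix.

These are results about rates. Our proof gives $C=10^5$, which is uninformative at monthly sample sizes, and we have not evaluated the algorithm on data. We also do not know whether the optimal rate can be attained while holding only $O(T)$ assets when $N\gg T$.

## Appendix A Proofs

Put $q(\mathbf w)=E(1-\mathbf w^\top\mathbf R)^2$. Assumption 1 and the Cauchy–Schwarz and Minkowski inequalities give

$$
\|\mathbf G\mathbf w\|_{\max}\le\|\mathbf w\|_G\le\|\mathbf w\|_1. \tag{A.1}
$$

Expanding squares gives

$$
h(\mathbf w)=\tfrac14-E(\tfrac12-\mathbf w^\top\mathbf R)^2,\qquad q(\mathbf w)+\|\mathbf w\|_G^2+2h(\mathbf w)=1, \tag{A.2}
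$$

$$
h(\mathbf w+\mathbf x)+h(\mathbf w-\mathbf x)=2h(\mathbf w)-2\|\mathbf x\|_G^2. \tag{A.3}
$$

The function $h$ is concave, $\mathbf e$ is affine and $a$ is convex.

### A.1 Proof of Lemma 1

The case $\|\mathbf w\|_G=0$ is immediate. Otherwise put $m=\mathbf w^\top\boldsymbol\mu$ and $v=\mathbf w^\top\boldsymbol\Sigma\mathbf w$, which is positive by Assumption 3. Since $\mathbf G\mathbf w=\boldsymbol\Sigma\mathbf w+m\boldsymbol\mu$, we have $\mathbf d=(v\boldsymbol\mu-m\boldsymbol\Sigma\mathbf w)/(v+m^2)$. This proves the identity.

Next, $\mathbf d=\mathbf e(c\mathbf w)$ for $c=m/(v+m^2)$, and $q(c\mathbf w)=v/(v+m^2)\le1$. Hence $|d_j|\le1$ by the Cauchy–Schwarz inequality. Finally, $\mathbf d=\mathbf e(\mathbf w)-h(\mathbf w)\mathbf G\mathbf w/\|\mathbf w\|_G^2$, and (A.1) gives the last claim. □

### A.2 Proof of Proposition 1

Fix $L$. Let $E_t$ denote expectation given the observations before $t$. Write $q_t=q(\mathbf w_t)$, $e_{N+j}=-e_j$ and $Z_t=\sum_ip_{t,i}\exp(y_{t,i})$. Since $p_{n+1,i}\le1$, iterating (2.4) gives

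$$
\sum_ty_{t,i}\le\log(2N)+\sum_t\log Z_t\qquad\text{for all }i\le2N. \tag{A.4}
$$

For every real $x$, $\exp(\psi(x))\le1+x+x^2$. Assumptions 1 and 2 and the Cauchy–Schwarz inequality give $E_t\{X_{t,i}^2(1-\mathbf w_t^\top\mathbf R_t)^2\}\le\kappa q_t$. Also, $\psi$ is odd and $\sum_ip_{t,i}X_{t,i}=\mathbf w_t^\top\mathbf R_t/L$. Therefore

$$
E_tZ_t\le1+\eta h(\mathbf w_t)/L+\eta^2\kappa q_t,\qquad E_t\exp(-y_{t,i})\le1-\eta e_i(\mathbf w_t)+\eta^2\kappa q_t .
$$

The products $\prod_t(Z_t/E_tZ_t)$ and $\prod_t\{\exp(-y_{t,i})/E_t\exp(-y_{t,i})\}$ have mean one. By Markov's inequality and $\log(1+x)\le x$, each of the following fails with probability at most $\exp(-2\ell)$:

$$
\sum_t\log Z_t\le\sum_t\{\eta h(\mathbf w_t)/L+\eta^2\kappa q_t\}+2\ell,\qquad -\sum_ty_{t,i}\le\sum_t\{-\eta e_i(\mathbf w_t)+\eta^2\kappa q_t\}+2\ell .
$$

Since $|\mathcal L|\le T$, there are at most $3NT$ such inequalities. All of them hold with probability at least $1-3\delta^2/(NT)\ge1-\delta/2$.

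On this event, combine them with (A.4), divide by $\eta n$, and maximize over $i$. Using $\log(2N)\le\ell$ and $\ell/(\eta n)=\eta$, we get

$$
a(\overline{\mathbf w}_L)\le\frac1{nL}\sum_th(\mathbf w_t)+\frac{2\eta\kappa}n\sum_tq_t+5\eta .
$$

Let $\Delta=n^{-1}\sum_t\|\mathbf w_t-\overline{\mathbf w}_L\|_G^2$. As $h$ and $q$ are quadratic,

$$
\frac1n\sum_th(\mathbf w_t)=h(\overline{\mathbf w}_L)-\Delta,\qquad \frac1n\sum_tq_t=q(\overline{\mathbf w}_L)+\Delta .
$$

If $L\le1/\varepsilon$, then $\eta\kappa L\le1/14$. The total coefficient of $\Delta$ is then negative, so we may drop that term. By (A.2), $q\le1-2h$, and hence

$$
a(\overline{\mathbf w}_L)\le\frac cL\,h(\overline{\mathbf w}_L)+7\kappa\eta,\qquad\text{where } c=1-4\eta\kappa L\in[\tfrac12,1].
$$

It follows that $h(\overline{\mathbf w}_L)\ge La(\overline{\mathbf w}_L)/c-7\kappa\eta L/c\ge La(\overline{\mathbf w}_L)-L\varepsilon$. □

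### A.3 Proof of Proposition 2

Since $\|\boldsymbol\mu\|_{\max}\le1$, we have $\varepsilon\le1/4000$. The definition of $\varepsilon$ gives $\varepsilon^2\ge392/T$.

Join the points $\overline{\mathbf w}_L$ with $L\le1/\varepsilon$ by line segments, in increasing order of $L$. At the first point $L\le2/T\le\varepsilon$, so $a\ge3999\varepsilon$ by (A.1). At the last point $L>1/(2\varepsilon)$, so $a\le\varepsilon+1/(4L)\le3\varepsilon/2$ by (2.5) and (A.2). By continuity, the path contains points $\mathbf u_1,\mathbf u_2,\mathbf u_3$ with

$$
a(\mathbf u_1)=1600\varepsilon,\qquad a(\mathbf u_2)=80\varepsilon,\qquad a(\mathbf u_3)=4\varepsilon .
$$

On the segment from $\overline{\mathbf w}_L$ to $\overline{\mathbf w}_{2L}$, the $\ell_1$ norm is at most $2L$. By (2.5), both endpoints satisfy $h\ge L(a-2\varepsilon)$. This extends to the segment because $h-La$ is concave. Where $a\ge4\varepsilon$, it gives $h\ge La/2$. Writing $h_i=h(\mathbf u_i)$ and $\mathbf e_i=\mathbf e(\mathbf u_i)$, we conclude that

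$$
h_i>0\qquad\text{and}\qquad\|\mathbf u_i\|_1\le4h_i/a(\mathbf u_i).
$$

By Hölder's inequality, $|\mathbf u_1^\top\mathbf e_2|\le h_1/5$, $|\mathbf u_2^\top\mathbf e_3|\le h_2/5$ and $|\mathbf u_1^\top\mathbf e_3|\le h_1/100$.

Put $\mathbf x_i=\mathbf u_i-\mathbf u_2$ for $i\in\{1,3\}$. Since $\mathbf G\mathbf x_3=\mathbf e_2-\mathbf e_3$,

$$
\|\mathbf x_1\|_G\|\mathbf x_3\|_G\ \ge\ -\mathbf x_1^\top\mathbf G\mathbf x_3=(\mathbf u_2-\mathbf u_1)^\top(\mathbf e_2-\mathbf e_3)\ \ge\ 0.8\,h_2-0.21\,h_1. \tag{A.5}
$$

Suppose that $h(\mathbf u_2+c\mathbf x_i)>0$ for both $i$ and all $|c|\le2$. Applying (A.3) at $\mathbf u_2$ with $\mathbf x=2\mathbf x_i$ gives $\|\mathbf x_i\|_G^2<h_2/4$. Applying it with $\mathbf x=\mathbf x_1$ gives $h_1<2h_2$. Then (A.5) implies $0.25\,h_2>0.38\,h_2$, a contradiction.

Since $h_2>0$, continuity now yields $i\in\{1,3\}$ and $|c|\le2$ such that $\mathbf w^\circ=(1-c)\mathbf u_2+c\mathbf u_i$ has $h(\mathbf w^\circ)=0$. As $\mathbf e$ is affine,

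$$
a(\mathbf w^\circ)\le3\cdot80\varepsilon+2\cdot1600\varepsilon=3440\varepsilon .
$$

Each of $\mathbf u_2$ and $\mathbf u_i$ is a convex combination of two points $\overline{\mathbf w}_L$, which gives the stated representation. □

### A.4 Proof of Theorem 1

By Lemma 1, it suffices to prove $\|\mathbf d(\widehat{\mathbf w})\|_{\max}\le4030\varepsilon$. Since $n\ge T/3$, the theorem then holds with $C=10^5$. We may assume $\varepsilon\le1/4000$, because $\|\mathbf d\|_{\max}\le1$.

We first show that, under (2.5), some $\mathbf w\in\mathcal W$ has $\|\mathbf d(\mathbf w)\|_{\max}\le4000\varepsilon$. If $\|\boldsymbol\mu\|_{\max}<4000\varepsilon$, take $\mathbf w=\mathbf 0$. Otherwise obtain $\mathbf w$ by rounding the coefficients of $\mathbf w^\circ$ to the nearest multiples of $1/T$. By (A.2) and (2.5), $\|\overline{\mathbf w}_{L_i}\|_G^2\le1+2L_i\varepsilon\le3$. Hence

$$
r:=\|\mathbf w-\mathbf w^\circ\|_G\le4/T\le\varepsilon^2 .
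$$

By (A.1), $a(\mathbf w)\le3441\varepsilon$ and $\|\mathbf w\|_G\ge\|\boldsymbol\mu\|_{\max}-a(\mathbf w)\ge559\varepsilon$. By (A.2) and $h(\mathbf w^\circ)=0$, we have $|h(\mathbf w)|\le r+r^2\le2\varepsilon^2$. Lemma 1 gives the claim.

Next, condition on the first $n$ observations. Consider the median of $B$ averages, each of $m$ i.i.d. variables with variance $\sigma^2$. It is within $2\sigma/\sqrt m$ of the mean with probability at least $1-\exp(-B/8)$. This follows from Chebyshev's inequality within blocks and Hoeffding's inequality across them. Here $B\le105\ell\le n$, so $m\ge n/(210\ell)$ and the error is at most $29\eta\sigma$.

We have $|\mathcal W|\le(7T^2)^4\le T^{12}$, so Step III computes at most $NT^{13}/2$ medians. Since $\exp(-B/8)\le\delta/(NT^{13})$, all of them obey this bound with probability at least $1-\delta/2$.

Both $\mathbf d$ and $\widehat{\mathbf d}$ are invariant under positive rescaling of $\mathbf w$, so normalize $\|\mathbf w\|_G=1$. The four estimated moments are then at most one in absolute value, and the denominator in (2.2) equals one. By Assumption 2, the underlying variances are at most $\kappa$. Each estimation error is thus at most $\zeta:=3\varepsilon$, and

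$$
\|\widehat{\mathbf d}(\mathbf w)-\mathbf d(\mathbf w)\|_{\max}\le\zeta+\frac{3\zeta+\zeta^2}{1-\zeta}\le15\varepsilon .
$$

If $\|\mathbf w\|_G=0$, only the error in $\boldsymbol\mu$ remains, almost surely, and the same bound holds. The minimizer in Step IV therefore satisfies $\|\mathbf d(\widehat{\mathbf w})\|_{\max}\le4000\varepsilon+30\varepsilon$. □

### A.5 Proof of Theorem 2

In this and the next two proofs, we construct economies with $E(R_j^2)\le4$. Halving all returns then enforces Assumption 1 and halves the alphas. It leaves $\kappa$, $\theta$ and the classes of estimators unchanged.

Let $\rho^2=\log N/(2T)$, and draw $J$ uniformly from $\{1,\dots,N\}$. Let $\mathbf R$ be normal with covariance $\mathbf I$, with mean $\rho$ in coordinate $J$ and zero elsewhere. By (2.1), $\boldsymbol\mu-\boldsymbol\alpha(\check{\mathbf w})$ is a multiple of $\check{\mathbf w}$. If $\|\boldsymbol\alpha(\check{\mathbf w})\|_{\max}<\rho/2$, then $J$ is the unique maximizer of $|\check w_j|$.

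Each sample distribution has Kullback–Leibler divergence $T\rho^2/2$ from the one with zero mean. By Fano's inequality, every estimator of $J$ errs with probability at least $1-(T\rho^2/2+\log2)/\log N\ge1/2$. Finally, $\rho/4\ge\frac16\sqrt{\log N/T}$. □

### A.6 Proof of Theorem 3

Put $k=N-1$ and index the assets by $0,\dots,k$. Let $\mathbf R\sim N(\boldsymbol\mu,\mathbf I)$ with $\boldsymbol\mu=(1,k^{-1/2},\dots,k^{-1/2})^\top$, so that $\|\boldsymbol\mu\|^2=2$. A portfolio with zero weight on asset $j$ has $\alpha_j=\mu_j\ge T^{-1/3}$. It remains to treat $\widehat{\mathbf b}=\widehat{\boldsymbol\Sigma}^{-1}\widehat{\boldsymbol\mu}$.

Since $N/T\to0$, both $\|\widehat{\boldsymbol\Sigma}-\mathbf I\|$ and $\|\widehat{\mathbf b}-\boldsymbol\mu\|$ are $o_p(1)$. Write $\widehat{\mathbf b}=c\boldsymbol\mu+\mathbf z$ with $\mathbf z\perp\boldsymbol\mu$, so that $c=1+o_p(1)$. By (2.1),

$$
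\alpha_0(\widehat{\mathbf b})=(\|\mathbf z\|^2-2cz_0)/\|\widehat{\mathbf b}\|^2 .
$$

The sample mean is independent of $\widehat{\boldsymbol\Sigma}$. Given $\widehat{\boldsymbol\Sigma}$ with $\|\widehat{\boldsymbol\Sigma}\|\le\sqrt2$, the vector $\mathbf z$ is normal on a $k$-dimensional space, with covariance at least $\mathbf I/(2T)$. Thus $2T\|\mathbf z\|^2$ stochastically dominates $\chi_k^2$, and $\|\mathbf z\|^2\ge k/(3T)$ with probability tending to one.

The law of $\mathbf z$ is invariant under rotations that fix $\boldsymbol\mu$, so $E(z_0^2/\|\mathbf z\|^2)\le1/k$. Hence $z_0/\|\mathbf z\|^2=O_p(\sqrt T/k)=o_p(1)$. It follows that $\alpha_0(\widehat{\mathbf b})=\|\mathbf z\|^2\{1/2+o_p(1)\}$, which exceeds $k/(7T)$ with probability tending to one. Halving the returns completes the proof. □

### A.7 Proof of Theorem 4

**The economies.** Put $k=N-1$, $\rho=k/(2T)$ and $\tau=T^{-2/5}$. Then $\sqrt k\rho\le1/2$ and $\tau=o(\rho)$. Let $s_t$ be uniform signs and $\mathbf g_t\sim N(\mathbf 0,\mathbf I_k)$, all independent. Set $\mathbf R_t=(R_{0t},\mathbf Y_t^\top)^\top$, where

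$$
R_{0t}=\nu+\xi s_t,\qquad \mathbf Y_t=(1-\rho s_t)\mathbf m+\mathbf Z_t,\qquad \mathbf Z_t=(1+s_t/2)^{1/2}\mathbf g_t .
$$

Draw the parameters independently: $\xi$ is a uniform sign, $\nu$ is uniform on $[-\tau,\tau]$, and $\mathbf m\sim N(\mathbf 0,\mathbf I_k/k)$. Probabilities below include this prior. Given the parameters,

$$
\boldsymbol\mu=\begin{pmatrix}\nu\\ \mathbf m\end{pmatrix},\qquad \boldsymbol\Sigma=\begin{pmatrix}1&\mathbf c^\top\\ \mathbf c&\mathbf I+\mathbf c\mathbf c^\top\end{pmatrix},\qquad \mathbf c=-\xi\rho\,\mathbf m .
$$

Since $\|\mathbf m\|=1+o_p(1)$, we have $\max_jE(R_j^2)\le4$ and $\boldsymbol\mu^\top\boldsymbol\Sigma^{-1}\boldsymbol\mu\le2$ with prior probability tending to one.

Any affine function of $\mathbf R_t$ has the form $A_0+A_1s_t+\mathbf v^\top\mathbf Z_t$. With $x=A_0^2+A_1^2$ and $y=\|\mathbf v\|^2$, its second moment is $x+y$. Its fourth moment is at most $2x^2+9xy+\frac{15}4y^2\le5(x+y)^2$, so Assumption 2 holds with $\kappa=5$.

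Since $\rho/8\ge T^{-1/3}/20$ for large $T$, it suffices to prove both parts under the prior, with threshold $\rho/4$ before halving.

**What small alphas imply.** Let $\mathbf w=(w_0,\mathbf w_Y)$ satisfy $\|\boldsymbol\alpha(\mathbf w)\|_{\max}<\rho/4$. Write $\boldsymbol\alpha(\mathbf w)=\boldsymbol\mu-\boldsymbol\Sigma\mathbf b$, where $\mathbf b=(b_0,\mathbf b_Y)$ is a multiple of $\mathbf w$. With $x=b_0+\mathbf c^\top\mathbf b_Y$, the alphas are $\nu-x$ and $\mathbf m-\mathbf b_Y-x\mathbf c$. Hence, uniformly over such $\mathbf w$,

$$
|x|\le\rho/4+\tau,\qquad \|\mathbf b_Y-\mathbf m\|\le\sqrt k\rho/4+|x|\,\|\mathbf c\|\le1/8+o_p(1).
$$

It follows that $\|\mathbf b_Y\|\le9/8+o_p(1)$, that $\mathbf m^\top\mathbf b_Y\ge7/8-o_p(1)$, and that

$$
\xi b_0=\xi x+\rho\,\mathbf m^\top\mathbf b_Y\ge\rho\{5/8-o_p(1)\}.
$$

Moreover, $\|\overline{\mathbf Y}-\mathbf m\|=o_p(1)$, where a bar denotes a sample mean. So with probability tending to one, every such $\mathbf w$ satisfies

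$$
\operatorname{sign}\big(w_0\,\overline{\mathbf Y}^\top\mathbf w_Y\big)=\xi\qquad\text{and}\qquad|w_0|>\rho\|\mathbf w_Y\|/2. \tag{A.6}
$$

**The sample moments.** We work on the event $|\bar s|\le1/2$, whose probability tends to one, and put $\omega=1-\bar s^2$. Regress $\mathbf Z_t$ on $(1,s_t)$. Denote the slope by $\mathbf H=\sum_t(s_t-\bar s)\mathbf Z_t/(T\omega)$ and the residual covariance matrix by $\mathbf W$. With $\mathbf D=\mathbf H-\rho\mathbf m$,

$$
\overline R_0=\nu+\xi\bar s,\qquad \overline{\mathbf Y}=(1-\rho\bar s)\mathbf m+\overline{\mathbf Z},\qquad \widehat{\boldsymbol\Sigma}=\begin{pmatrix}\omega&\omega\xi\mathbf D^\top\\ \omega\xi\mathbf D&\mathbf W+\omega\mathbf D\mathbf D^\top\end{pmatrix}. \tag{A.7}
$$

Condition on $\mathbf s=(s_t)$ and $\xi$. The matrix $\mathbf W$ depends only on the deviations of $\mathbf Z_t$ from its sample means in the two regimes $s_t=\pm1$. The pair $(\overline{\mathbf Z},\mathbf H)$ depends only on those two means. By normality within regimes, $\mathbf W$, $\overline R_0$ and $(\overline{\mathbf Y},\mathbf D)$ are independent. Of these three, only $\overline R_0$ has a law that depends on $\xi$.

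The pairs $(\overline Y_j,D_j)$ are i.i.d. centered normal. We have

$$
\operatorname{Cov}(\overline Z_j,H_j)=\frac{\sum_t(s_t-\bar s)(1+s_t/2)}{T^2\omega}=\frac1{2T}.
$$

The choice of $\rho$ nearly cancels this term:

$$
\operatorname{Cov}(\overline Y_j,D_j)=\frac1{2T}-\frac{\rho(1-\rho\bar s)}k=\frac{\rho\bar s}{2T},\qquad \operatorname{Var}(\overline Y_j)\ge\frac1{4k},\qquad \frac1{2T}\le\operatorname{Var}(D_j)\le\frac3T. \tag{A.8}
$$

Their correlation $r$ therefore satisfies $r^2\le4\rho^3\le1/(2T)$.

**Part (a).** By (A.7), the sample moments are functions of $\mathcal O=(\mathbf s,\mathbf W,\overline R_0,\overline{\mathbf Y},\xi\mathbf D)$. We compare its laws under $\xi=1$ and $\xi=-1$, given $\mathbf s$.

The two laws of $\overline R_0$ are within $|\bar s|/\tau$ in total variation, and $E|\bar s|/\tau\le T^{-1/10}$. The two laws of $(\overline{\mathbf Y},\xi\mathbf D)$ differ only in the sign of $r$. Their Kullback–Leibler divergence is $2kr^2/(1-r^2)=O(T^{-1/3})$.

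By conditional independence and Pinsker's inequality, the two laws of $\mathcal O$ are within $o(1)$ in total variation. No function of $\mathcal O$ can then equal $\xi$ with probability above $1/2+o(1)$. The sign in (A.6), evaluated at $\check{\mathbf w}$, is such a function. This proves (a).

**Part (b).** We have $\|\mathbf W-\mathbf I\|=o_p(1)$, $\|\mathbf D\|=o_p(1)$ and $\overline R_0=O_p(\tau)$. We may therefore assume $\mathbf W\succeq\mathbf I/2$ and $\|\overline{\mathbf Y}\|\le2$. In particular, $\widehat{\boldsymbol\Sigma}$ is positive definite.

The first-order condition for $\mathbf w=\widetilde{\mathbf w}_\lambda$ is

$$
\widehat{\boldsymbol\Sigma}\mathbf w+(\lambda/2)\mathbf z=(1-\mathbf w^\top\widehat{\boldsymbol\mu})\widehat{\boldsymbol\mu},
$$

where $\mathbf z$ is a subgradient of $\|\cdot\|_1$ at $\mathbf w$. Multiplying by $\mathbf w^\top$ shows that $\mathbf w^\top\widehat{\boldsymbol\mu}<1$. So $\mathbf v=\mathbf w/(1-\mathbf w^\top\widehat{\boldsymbol\mu})$ solves $\widehat{\boldsymbol\Sigma}\mathbf v+\gamma\mathbf z=\widehat{\boldsymbol\mu}$ for some $\gamma\ge0$. By (A.7), with $y=\omega(v_0+\xi\mathbf D^\top\mathbf v_Y)$, this reads

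$$
y+\gamma z_0=\overline R_0,\qquad \mathbf W\mathbf v_Y+\gamma\mathbf z_Y=\overline{\mathbf Y}-y\xi\mathbf D. \tag{A.9}
$$

Let $\mathbf v^\gamma$ minimize $\frac12\mathbf x^\top\mathbf W\mathbf x-\overline{\mathbf Y}^\top\mathbf x+\gamma\|\mathbf x\|_1$ over $\mathbf x\in\mathbb R^k$. It vanishes for $\gamma\ge2$. Strong convexity and (A.9) give

$$
\|\mathbf v^\gamma\|\le4,\qquad\|\mathbf v^\gamma-\mathbf v^{\gamma'}\|\le2\sqrt k\,|\gamma-\gamma'|,\qquad\|\mathbf v_Y-\mathbf v^\gamma\|\le2|y|\,\|\mathbf D\|. \tag{A.10}
$$

Given $\mathbf s$, (A.8) lets us write $\mathbf D=\beta\overline{\mathbf Y}+\mathbf D^\perp$ with $|\beta|\le4\rho^2$. The vector $\mathbf D^\perp$ is independent of $(\mathbf W,\overline{\mathbf Y})$, and its entries are i.i.d. centered normal with variance at most $3/T$. Take a Gaussian union bound over a grid of mesh $1/T$ in $[0,2]$, and use (A.10) between grid points. This yields

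$$
\sup_{\gamma\ge0}|\mathbf D^\top\mathbf v^\gamma|=O_p\big(\sqrt{\log T/T}\big)=o_p(\tau).
$$

Put $K=|\overline R_0|+|\mathbf D^\top\mathbf v_Y|$. The first equation of (A.9) implies $\omega|v_0|\le K$ and $|y|\le2K$. It also implies that $v_0=0$ unless $\gamma<K$. By (A.10),

$$
K\le|\overline R_0|+|\mathbf D^\top\mathbf v^\gamma|+4K\|\mathbf D\|^2 ,
$$

so $K=O_p(\tau)$ uniformly in $\lambda$. Whenever $v_0\ne0$, we therefore have

$$
\|\mathbf v_Y-\mathbf m\|\le4K\|\mathbf D\|+2\sqrt k\,K+\|\mathbf W^{-1}\overline{\mathbf Y}-\mathbf m\|=o_p(1),\qquad|v_0|=O_p(\tau)=o_p(\rho),
$$

again uniformly in $\lambda$. With probability tending to one, every point of the path thus satisfies $|v_0|\le\rho\|\mathbf v_Y\|/2$. By (A.6), none of these points has $\|\boldsymbol\alpha\|_{\max}<\rho/4$. □
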